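# Generalized Lyapunov conditions for $k$-contractive design: the worst-case cost of linear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cecilia, Zoboli, Astolfi, Serres and Andrieu showed that two generalized Lyapunov inequalities, with rates satisfying $(k-1)\mu_0+\mu_1<0$, guarantee a $k$-contractive feedback for a linear plant. Their design for nonlinear plants $\dot x=f(x)+Bu$ adds a slack to this sum. For $\mu_1<0<\mu_0$, we determine the slack that linear feedback cannot avoid in the worst case. On forward invariant sets where the inequalities hold, an explicit gain achieves a volume growth rate given by the two rates and the smallest generalized eigenvalues of the two Lyapunov matrices. For every choice of these data and every $\varepsilon>0$, we construct a multi-input plant on which no linear time-invariant controller, of any order, improves this rate by $\varepsilon$. In particular, no margin between the rates suffices for linear design. In contrast, for $k\in\{2,3\}$, a nonlinear correction of arbitrarily small amplitude removes the slack on compact convex trapping regions of the gain associated with $\mu_1$.

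*Index Terms:* $k$-contraction, nonlinear systems, matrix inequalities, feedback limitations.

## I. Introduction

A system is $k$-contractive when its flow shrinks $k$-dimensional volumes exponentially [2], [3]. For $k\ge2$ this is compatible with several equilibria, so it is a useful design goal when ordinary contraction is out of reach.

Cecilia et al. [1] developed a design method based on generalized Lyapunov inequalities. A positive definite matrix $W_0$ certifies that feedback can hold all directions to a growth rate $\mu_0$. An indefinite matrix $W_1$ certifies that feedback can hold all but $k-1$ directions to a rate $\mu_1$. For linear plants, one gain can do both jobs, so $(k-1)\mu_0+\mu_1<0$ suffices. For nonlinear plants, [1, Proposition 2] adds the two gains and requires $(k-1)\mu_0+\mu_1+\omega<0$, with a slack $\omega>0$. We ask how far this slack can be reduced.

Other compound-free results concern analysis [4] or partially linear systems [5], and a derivative feedback for $2$-contraction is designed in [6]. For nonlinear plants these works give sufficient conditions, and we know of no matching lower bound. Gaps between linear and nonlinear controllers are known for uncertain linear plants [7], [8]. Here the plant is a single known nonlinear system.

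We borrow three ideas. Omitted values of closed-loop transfer functions are a standard tool in simultaneous stabilization [9]. Projecting an invariant set to the plane by means of an indefinite form is due to Smith [10], see also [11]. Feedback proportional to the vector field preserves equilibria, as in [6].

Section II recalls the setting. Sections III and IV state the results on linear and nonlinear feedback, and Section V illustrates them. Sections VI–VIII contain the proofs, and Section IX concludes.

*Contribution:* For plants satisfying the two inequalities with $\mu_1<0<\mu_0$, we obtain the following.

- A linear gain with infinite gain margin and an explicit rate on forward invariant sets (Theorem 1).
- Multi-input plants on which this rate is optimal up to any prescribed $\varepsilon$, both among linear time-invariant controllers and among nonlinear static feedbacks without overshoot (Theorem 2).
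- For $k\in\{2,3\}$, a nonlinear feedback with no slack on compact convex trapping regions of the gain associated with $W_1$ (Theorem 3).

*Notation:* Smooth means $C^\infty$, and $DF$ is the Jacobian of $F$. We write $\operatorname{sym}M=(M+M^\top)/2$, and $M^{(j)}$ for the $j$-th multiplicative compound. The sum of the $j$ largest real parts of the eigenvalues of $M$, with multiplicity, is $s_j(M)$. Inertia lists the numbers of negative, zero and positive eigenvalues. The matrix units are $E_{il}$, and $\mathbb C_\mu=\{s:\operatorname{Re}s>\mu\}$.

For $\eta>0$ we fix a smooth $\chi_\eta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|t\chi_\eta'(t)|\le\eta$. It exists because $\int_0^\eta dt/t=\infty$.

## II. Preliminaries on $k$-contractive design

### A. Volume growth rates

For $P\succ0$ and a smooth immersion $\Phi:[0,1]^j\to\mathbb R^n$, let
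$$V^j(\Phi)=\int_{[0,1]^j}\sqrt{\det(D\Phi^\top P\,D\Phi)}.$$

**Definition 1.** A system $\dot x=F(x)$ with flow $\psi^t$ has *$j$-rate $r$* on a forward invariant set $\mathcal S$ if, for some $P\succ0$ and $b>0$,
$$V^j(\psi^t\circ\Phi)\le b\,e^{rt}\,V^j(\Phi)\tag{1}$$
for all $t\ge0$ and all $\Phi$ with image in $\mathcal S$. The rate holds *without overshoot* if $b=1$ for some $P$. The system is *$j$-contractive* if it has a negative $j$-rate.

We use two standard lemmas.

**Lemma 1.** Let $\mathcal S$ be forward invariant.

1. If $s_j(\operatorname{sym}(P^{1/2}DF\,P^{-1/2}))\le r$ on $\mathcal S$, then (1) holds with $b=1$. Conversely, (1) with $b=1$ implies this inequality in the interior of $\mathcal S$.
2. If $|D\psi^t(x)^{(j)}|\le be^{rt}$ on $\mathcal S$, then the system has $j$-rate $r$.
3. If the system has $j$-rate $r$, then $s_j(DF(x))\le r$ at every interior equilibrium.

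The sufficient conditions follow from Liouville's formula, Ky Fan's maximum principle and integration over $\Phi$, see [1]–[3]. The necessary ones follow by shrinking $\Phi$ to a point.

**Lemma 2** (inertia theorem, see [1], [10]). The inequality $PA+A^\top P\prec2\mu P$ has a symmetric solution if and only if $A$ has no eigenvalue with real part $\mu$. Every solution is negative definite on the spectral subspace of $A$ for $\operatorname{Re}s>\mu$, and positive definite on the one for $\operatorname{Re}s<\mu$.

### B. The generalized Lyapunov test

Consider
$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{2}$$
with $f$ smooth and $J=Df$. Let $2\le k\le n$.

**Assumption 1.** There are rates $\mu_1<0<\mu_0$, a matrix $W_0\succ0$ and a symmetric matrix $W_1$ of inertia $(k-1,0,n-k+1)$ such that
$$J(x)W_i+W_iJ(x)^\top-BB^\top\prec2\mu_iW_i,\qquad x\in\mathcal S,\quad i=0,1.\tag{3}$$

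We set $K_i=\frac12B^\top W_i^{-1}$ and define the *nominal rate*
$$r_{\rm nom}=(k-1)\mu_0+\mu_1 .$$
For linear $f$, the condition $r_{\rm nom}<0$ guarantees a $k$-contractive linear feedback [1, Theorem 4]. No rate below $r_{\rm nom}$ can be guaranteed, since (3) allows $k-1$ uncontrollable modes just below $\mu_0$ and one just below $\mu_1$.

### C. Limitations of the existing design

For nonlinear $f$, [1, Proposition 2] imposes (3) with $J-BK_0$ in place of $J$ when $i=1$. It shows that $u=-(K_0+K_1)x$ is $k$-contractive on a compact forward invariant $\mathcal S$ if $r_{\rm nom}+\omega<0$. The slack $\omega$ is computed from $W_0$, $W_1$ and $B$. That result does not say whether another controller could avoid it.

**Remark 1.** This variant and (3) define the same quadratic form on $\ker B^\top$. When $J(\mathcal S)$ is compact, Finsler's lemma therefore turns either one into the other after multiplying $W_1$ by a small positive constant. The rates defined next are invariant under this scaling.

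## III. $k$-contraction by linear feedback

### A. Feedback design

Let $w_1\le\dots\le w_n$ be the eigenvalues of $W_0^{-1}W_1$. Exactly $k-1$ of them are negative. Define
$$\theta_j=\min_{0\le c<1/|w_1|}\ \sum_{i=1}^j\frac1{1+cw_i},\qquad r_j^\star=j\mu_1+(\mu_0-\mu_1)\theta_j.\tag{4}$$
The sum equals $j$ at $c=0$, so the minimization can be restricted to $c|w_1|\le1-1/j$. Thus the minimum is attained and is continuous in $w$. By convexity in $c$, we have $r_j^\star\le j\mu_0$, with equality exactly when $w_1+\dots+w_j\le0$.

**Theorem 1.** Let Assumption 1 hold, let $1\le j\le n$, and let $c$ attain the minimum in (4). For any $\rho\ge1+c$, apply
$$u=-\tfrac{\rho}{2}B^\top(W_0+cW_1)^{-1}x.\tag{5}$$
If $\mathcal S$ is forward invariant for the closed loop, then the closed loop has $j$-rate $r_j^\star$ on $\mathcal S$, without overshoot.

The proof is in Section VI. The design combines the Lyapunov matrices before inverting them, and $\mathcal S$ need not be compact. Its slack is
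$$\omega^\star=r_k^\star-r_{\rm nom}=(\theta_k-k+1)(\mu_0-\mu_1)\in(0,\mu_0-\mu_1].$$

### B. A matching lower bound

By an *LTI controller* we mean
$$\dot x_c=A_cx_c+B_cx,\qquad u=C_cx_c+D_cx,$$
of any finite order, with $(A_c,C_c)$ observable. Static gains are the case of order zero. A compact set is a *trapping region* if the flow maps it into its interior at all positive times.

**Theorem 2.** Let $k\ge2$, $h\ge\max\{k,3\}$, $\mu_1<0<\mu_0$ and $\varepsilon>0$, and prescribe
$$w_1\le\dots\le w_{k-1}<0<w_k\le\dots\le w_h.$$
There is a system (2), with $n=3h$, $m=h$ and $f$ smooth and globally Lipschitz, that satisfies Assumption 1 on $\mathbb R^n$, with $w_1,\dots,w_h$ as the $h$ smallest eigenvalues of $W_0^{-1}W_1$. It has the following properties for every $j\le h$.

1. With any LTI controller, the closed loop has an equilibrium with $|x|<1$ whose Jacobian $M$ satisfies $s_j(M)>r_j^\star-\varepsilon$.
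2. If a $C^1$ static feedback has $j$-rate $r$ without overshoot on a forward invariant set containing the unit ball, then $r\ge r_j^\star-\varepsilon$.
3. Under $u=-K_1x$, some ellipsoid containing the unit ball is a trapping region.

The proof is in Section VII. Since the obstruction in item 1 is an equilibrium, no change of metric or of analysis method can remove it. Together, Theorems 1 and 2 identify $r_j^\star$ as the best guarantee for linear control that depends only on $\mu_0,\mu_1,w_1,\dots,w_h$. A bound using further data, such as that of [1], can still be better on a particular plant.

**Corollary 1.** For all $k\ge2$, $h\ge\max\{k,3\}$ and $\mu_1<0<\mu_0$, there is a system of dimension $3h$ satisfying Assumption 1 on $\mathbb R^n$ with the following property. No feedback $u=-Kx$ makes it $j$-contractive, for any $j\le h$, on a forward invariant set containing the unit ball.

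Indeed, take $w_1=-h$, $|w_i|=1$ for $i\ge2$, and $\varepsilon<\mu_0$. Then $r_j^\star=j\mu_0$, and Lemma 1 applies. Thus linear design can fail however negative $r_{\rm nom}$ is, even at orders far above $k$.

**Remark 2.** After the scaling in Remark 1, the proof of item 3 also applies to $u=-(K_0+K_1)x$. These plants therefore meet all hypotheses of [1, Proposition 2], apart from the inequality involving $\omega$.

## IV. $k$-contraction by nonlinear feedback

Theorem 2 leaves room for feedback that is nonlinear and has overshoot. For the two lowest orders, such feedback recovers the nominal rate.

**Theorem 3.** Let $k\in\{2,3\}$. Let Assumption 1 hold on a compact convex set $\mathcal S$ that is a trapping region under $u=-K_1x$. For every $\varepsilon>0$ there is a smooth map $\kappa$, supported in the interior of $\mathcal S$ and with $|\kappa|\le\varepsilon$, such that
$$u=-K_1x+\kappa(x)$$
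keeps $\mathcal S$ forward invariant and gives $k$-rate $r_{\rm nom}$ on $\mathcal S$.

The proof is in Section VIII. The gain $K_1$ confines recurrence to equilibria and periodic orbits. The inequality for $W_0$ then allows their unstable exponents to be lowered locally. The derivative of $\kappa$ need not be small, and we give no bound on the overshoot.

## V. Illustrations

For $k=2$, put $a=\min\{1,|w_1|/w_2\}$. Minimizing (4) gives
$$\omega^\star=\frac{2\sqrt a}{1+a}(\mu_0-\mu_1),\qquad\quad r_2^\star<0\iff\frac{\mu_0}{|\mu_1|}<\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^2 .$$

For instance, $w_1=-1$ and $w_2=9$ give $c=1/6$ and $r_2^\star=1.6\mu_0+0.4\mu_1$. The gain (5) then guarantees $2$-contraction when $\mu_1<-4\mu_0$.

Now take $\mu_0=1$ and $\mu_1=-3$. Theorem 2 yields a plant of dimension nine on which every LTI controller leaves an equilibrium that expands areas at a rate above $0.39$. On a large ellipsoid, Theorem 3 gives the same plant the $2$-rate $-2$.

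## VI. Proof of linear results (design)

*Proof of Theorem 1.* The matrix $W=W_0+cW_1$ is positive definite. Let $M=J-\frac\rho2BB^\top W^{-1}$. Adding the inequalities (3) with weights $1$ and $c$ gives
$$MW+WM^\top\prec2\mu_1W+2(\mu_0-\mu_1)W_0 .$$
With $P=W^{-1}$, this reads
$$\operatorname{sym}(P^{1/2}MP^{-1/2})\prec\mu_1I+(\mu_0-\mu_1)P^{1/2}W_0P^{1/2}.$$
The eigenvalues of $P^{1/2}W_0P^{1/2}$ are $(1+cw_i)^{-1}$. Hence the $j$ largest eigenvalues of the right side sum to $r_j^\star$, and Lemma 1 applies. ∎

## VII. Proof of linear results (lower bound)

We first bound what LTI controllers can achieve over a convex family of linear plants. We then realize enough members of the family at equilibria of one nonlinear plant.

### A. A family of plants

Let $\beta>w_h$ and put
$$d_i=w_i+\frac1{\beta-w_i},\qquad \Delta=\operatorname{diag}(d_1,\dots,d_h).$$
Write $r_j^\star(d)$ for (4) computed from the $d_i$. Choose $\beta$ so large that each $d_i$ has the sign of $w_i$, and $r_j^\star(d)>r_j^\star-\varepsilon/2$ for $j\le h$. Our plants are
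$$\dot z=g(z,y),\qquad\dot y=u,\qquad\dot\xi=(\mu_1-1)\xi,\qquad z,y,\xi\in\mathbb R^h.\tag{6}$$
Put $\zeta=(z,y)$. Every $G\in\mathbb R^{h\times2h}$ can be written uniquely as $G\zeta=G_0(z-\Delta y)+G_1y$. Define the open convex set
$$\mathcal O=\{G:\ \operatorname{sym}G_0\prec\mu_0I,\ \ \operatorname{sym}G_1\prec\mu_1\Delta\}.$$

**Lemma 3.** If $Dg$ takes values in a compact subset of $\mathcal O$, then (6) satisfies Assumption 1 on $\mathbb R^n$ with the prescribed $w_1,\dots,w_h$.

*Proof.* Take
$$\tilde W_0=I,\qquad\tilde W_1=\begin{bmatrix}\Delta&I&0\\I&\beta I&0\\0&0&\beta I\end{bmatrix},$$
and let $G=Dg(\zeta)$. On $\ker B^\top$, the forms $\operatorname{sym}(J\tilde W_i)-\mu_i\tilde W_i$ are
$$\operatorname{diag}\big(\operatorname{sym}G_0-\mu_0I,\ (\mu_1-1-\mu_0)I\big)\quad\text{and}\quad\operatorname{diag}\big(\operatorname{sym}G_1-\mu_1\Delta,\ -\beta I\big).$$
Both are negative definite. By Finsler's lemma and compactness, (3) holds for $W_i=t\tilde W_i$ with a small common $t>0$.

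Since $(d_i-w_i)(\beta-w_i)=1$, the eigenvalues of $\tilde W_1$ are $w_i$, $\beta+d_i-w_i$ and $\beta$. Those of the last two kinds exceed $w_h$. ∎

**Lemma 4.** Every $h$-dimensional subspace $\mathcal N\subset\mathbb R^{2h}$ has one of the following properties.

- (a) Some $\zeta\in\mathcal N$ satisfies $\{G\zeta:G\in\mathcal O\}=\mathbb R^h$.
- (b) $\mathcal N=\{(c_0a+c_1\Delta a,\ c_1a):a\in\mathbb R^h\}$ for some $(c_0,c_1)\ne0$.

*Proof.* Write $v=z-\Delta y$. The set $\mathcal O$ is invariant under adding skew-symmetric matrices $\Omega_0,\Omega_1$ to $G_0,G_1$. If $v$ and $y$ are independent for some $\zeta\in\mathcal N$, then $\Omega_0v+\Omega_1y$ ranges over $v^\perp+y^\perp=\mathbb R^h$. This gives (a).

Otherwise the $h\times2$ matrices $[v\ \ y]$ form an $h$-dimensional space of matrices of rank at most one. Any two nonzero elements share their column space or their row space, since otherwise their sum has rank two. It follows that all share a column space or all share a row space. The first option forces dimension at most $2<h$. The second is (b). ∎

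### B. A bound for controllers of arbitrary order

Let $C_\nu$ be a sequence of LTI controllers. Let $M^\nu_G$ be the closed-loop matrix of (6) with $g(\zeta)=G\zeta$ and controller $C_\nu$, and let $p_G^\nu(s)=\det(sI-M_G^\nu)$.

Let $T_G^\nu(s)$ be the closed-loop transfer matrix from a signal added to $\dot z$ to the output $\zeta$. It satisfies $([sI\ \ 0]-G)T^\nu_G=I$. The matrix determinant lemma gives
$$\frac{p^\nu_G}{p^\nu_{G'}}=\det\big(([sI\ \ 0]-G)\,T^\nu_{G'}\big),\qquad\frac{p^\nu_{G'+tE_{il}}}{p^\nu_{G'}}=1-t\,(T^\nu_{G'})_{li}.\tag{7}$$
Throughout this subsection, $\mathcal D$ is the set of rational matrices in some dense open subset of $\mathcal O$.

**Lemma 5.** Let $G'\in\mathcal D$. Suppose that, for each $G\in\mathcal D$ near $G'$, the polynomial $p^\nu_G$ has at most $N$ zeros in $\mathbb C_\mu$ for all large $\nu$. Then there is a finite set $Z$, empty if $N=0$, such that along a subsequence each entry of $T^\nu_{G'}$ converges locally uniformly on $\mathbb C_\mu\setminus Z$, either to a holomorphic function or to $\infty$.

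*Proof.* Fix a small rational $t>0$. Pass to a subsequence along which the zeros in $\mathbb C_\mu$ of $p^\nu_{G'}$ and of all $p^\nu_{G'\pm tE_{il}}$ converge in the Riemann sphere. Let $Z$ be the set of their limits.

By (7), on each compact subset of $\mathbb C_\mu\setminus Z$ the entries of $T^\nu_{G'}$ are eventually holomorphic and omit the values $\pm1/t$. Montel's theorem states that a family of holomorphic functions omitting two fixed values is normal. Since $\mathbb C_\mu\setminus Z$ is connected, a diagonal argument finishes the proof. ∎

**Proposition 1.** Let $j\le h$ and $\delta>0$. There is no sequence of LTI controllers such that, for every $G\in\mathcal D$,
$$s_j(M_G^\nu)\le r_j^\star(d)-\delta\quad\text{for all large }\nu.\tag{8}$$

*Proof.* Suppose (8) holds. We pass to subsequences without relabeling.

*Step 1: a limit controller.* Each $M^\nu_G$ has the eigenvalue $\mu_1-1$ at least $h$ times, and $r_j^\star(d)\le j\mu_0$. So (8) excludes eigenvalues in $\mathbb C_R$, where $R=h(\mu_0-\mu_1+1)$.

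Fix $G'\in\mathcal D$ and apply Lemma 5 with $N=0$. For real $s>R$ and $G\in\mathcal D$, the monic polynomials $p^\nu_G$ are eventually positive at $s$. By (7), the entries of $T^\nu_{G'}(s)$ are therefore bounded. Thus $T^\nu_{G'}$ converges on $\mathbb C_R$ to a holomorphic matrix $T$. This matrix has rank $h$ and is real on the real axis. For every $G$,
$$p_G^\nu/p_{G'}^\nu\ \longrightarrow\ \phi_G:=\det\big(([sI\ \ 0]-G)T\big).$$

Fix a real $s>R$. The function $G\mapsto\phi_G(s)$ is nonnegative on $\mathcal D$, hence on $\mathcal O$, and it equals $1$ at $G'$. It is affine in each entry of $G$, hence harmonic. By the minimum principle it is positive on $\mathcal O$.

In particular, $\phi_G\not\equiv0$ for $G\in\mathcal O$. Applying Hurwitz's theorem first to $G\in\mathcal D$, and then to limits of such $G$, we obtain
$$\phi_G(s)\ne0\qquad\text{for all }G\in\mathcal O,\ s\in\mathbb C_R.\tag{9}$$

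*Step 2: the limit has only one free parameter.* Write $T=\begin{bmatrix}X+\Delta Y\\Y\end{bmatrix}$, so that
$$\phi_G=\det\big((sI-G_0)X+(s\Delta-G_1)Y\big).$$
For real $s>R$, apply Lemma 4 to the range of $T(s)$. Case (a) would give a nonzero $\zeta$ in this range and $G\in\mathcal O$ with $G\zeta=[sI\ \ 0]\zeta$, contradicting (9). Hence the matrices $X(s)$ and $Y(s)$ are linearly dependent. By analyticity this holds throughout $\mathbb C_R$.

We cannot have $X\equiv0$. Indeed, for real $s>R$ a diagonal $G_1$ with first entry $sd_1<\mu_1d_1$ would then violate (9). Therefore $Y=c(s)X$ with $c$ meromorphic, and away from its poles
$$\phi_G=q_G\det X,\qquad q_G(s):=\det\big(s(I+c\Delta)-G_0-cG_1\big).$$

Suppose that $c(s)$ is finite and nonreal at some $s\in\mathbb C_R$. Take admissible diagonal $G_0,G_1$, and add $t_0(E_{12}-E_{21})$ and $t_1(E_{12}-E_{21})$ to them. Then $q_G(s)$ has a factor $a+(t_0+c(s)t_1)^2$, with $a\in\mathbb C$ independent of $t_0,t_1$. Some real $t_0,t_1$ make it vanish, contradicting (9). By the open mapping theorem, $c$ is a real constant.

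For diagonal $G_0,G_1$ with first entries $\alpha_0<\mu_0$ and $\alpha_1<\mu_1d_1$, the polynomial $q_G$ has the factor
$$s(1+cd_1)-(\alpha_0+c\alpha_1).$$
If $c<0$, then $\alpha_0+c\alpha_1$ can take any real value. For every $c$ it can take any nonpositive value, because $\mu_0>0$ and $\mu_1d_1>0$. So (9) forces
$$0\le c<1/|d_1|.$$
In particular $q_G$ has degree $h$, and for all $G,G''\in\mathcal O$,
$$p^\nu_G/p^\nu_{G''}\to q_G/q_{G''}\quad\text{on }\mathbb C_R.\tag{10}$$

*Step 3: continuation to the relevant eigenvalues.* Let $\sigma_i(G)$ be the $i$-th largest real part of the roots of $q_G$. As $(G_0,G_1)\to(\mu_0I,\mu_1\Delta)$, these roots tend to
$$\mu_1+\frac{\mu_0-\mu_1}{1+cd_i},\qquad i=1,\dots,h.$$
By (4), there is a nonempty open set $\mathcal O_1\subset\mathcal O$ on which
$$\sigma_1(G)+\dots+\sigma_j(G)>r_j^\star(d)-\delta/2.\tag{11}$$

For $G\in\mathcal D$ and $i\le j$, the $i$-th largest real part of the roots of $p^\nu_G$ eventually lies in $[\mu_1-1,R]$. Since $\mathcal D$ is countable, we may assume that it converges, to $\sigma_i^\infty(G)$ say. Choose a real $\mu$ and $G\in\mathcal D\cap\mathcal O_1$ with
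$$\sup_{\mathcal D\cap\mathcal O_1}\sigma_j^\infty<\mu<\sigma_j^\infty(G)+\frac\delta{2j}.\tag{12}$$
Next choose $G''\in\mathcal D\cap\mathcal O_1$ such that $q_G$ and $q_{G''}$ have no common root. This is possible because adding a small multiple of $I+c\Delta$ to $G_0$ shifts all roots, and $\mathcal D$ is dense.

By (12), Lemma 5 applies at $G''$ on $\mathbb C_\mu$, with $N=j-1$. The limits are finite by (7) and (10). By the identity theorem, (10) therefore holds locally uniformly on $\mathbb C_\mu\setminus Z$.

Apply the argument principle on small circles around the roots of $q_G$ in $\mathbb C_\mu$, chosen to avoid $Z$. Each such root attracts at least as many roots of $p_G^\nu$ as its multiplicity. Hence, for $i\le j$:

- if $\sigma_i(G)>\mu$, then $\sigma_i^\infty(G)\ge\sigma_i(G)$;
- if $\sigma_i(G)\le\mu$, then $\sigma_i^\infty(G)\ge\sigma_j^\infty(G)>\sigma_i(G)-\delta/(2j)$, by (12).

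Summing and using (11) gives $\lim s_j(M^\nu_G)>r_j^\star(d)-\delta$. This contradicts (8). ∎

### C. Realization at equilibria

Let $G_*=[\Lambda_*\ \ 0]$, where $\Lambda_*$ is diagonal with entry $\mu_1/2$ if $d_i<0$ and $2\mu_1$ if $d_i>0$. Its two components are $\Lambda_*$ and $\Lambda_*\Delta$, so $G_*\in\mathcal O$.

**Lemma 6.** Let $\mathcal F\subset\mathcal O$ be finite and let $\alpha>0$. There is a smooth $g$, with $Dg\in\mathcal O$ everywhere and $g(\zeta)=G_*\zeta$ near $0$ and for $|\zeta|\ge1$, that has the following property. If $G\in\mathcal F$ and $\mathcal N$ is an $h$-dimensional subspace on which $|G\zeta|\ge\alpha|\zeta|$, then some $\zeta\in\mathcal N$ with $|\zeta|<1$ satisfies
$$g(\zeta)=0,\qquad Dg(\zeta)=G.$$

*Proof.* We use one operation repeatedly. Suppose that $g$ is affine near $\zeta_0$, with derivative $G'\in\mathcal O$, and let $G\in\mathcal O$. Adding
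$$\chi_\eta(|\zeta-\zeta_0|)\,(G-G')(\zeta-\zeta_0)$$
preserves $g(\zeta_0)$ and changes the derivative near $\zeta_0$ to $G$. On the modified region the derivative is within $\eta|G-G'|$ of the segment $[G',G]$. So it remains in $\mathcal O$ for small $\eta$.

Fix a pair $(G,\mathcal N)$ as in the statement. There are $G'\in\mathcal O$ and $\zeta_0\in\mathcal N\setminus\{0\}$ with $G'\zeta_0=0$. In case (a) of Lemma 4 this is immediate. In case (b), take $a=e_1$ and diagonal $G_0',G_1'$ with zero first entries.

Starting from $G_*\zeta$, make three changes:

1. Change the derivative near $0$ to $G'$.
2. Scale $\zeta_0$ into that neighborhood, and change the derivative near $\zeta_0$ to $G$.
3. Change the derivative back to $G_*$ in a smaller neighborhood of $0$.

The resulting map differs from $G_*\zeta$ only in an annulus, and equals $G(\zeta-\zeta_0)$ near $\zeta_0$. Since $\ker G$ is complementary to $\mathcal N$, every subspace close to $\mathcal N$ meets $\zeta_0+\ker G$ close to $\zeta_0$. So this map serves a neighborhood of the pair.

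The set of pairs is compact, so finitely many such maps suffice. The rescaling $g\mapsto\lambda g(\cdot/\lambda)$ preserves derivatives and linear subspaces. Use it to make the annuli disjoint and contained in the open unit ball, and add up the perturbations of $G_*\zeta$. ∎

### D. Proof of Theorem 2

Enumerate the rational matrices in $\mathcal O$. Let $g_\nu$ be given by Lemma 6 for the first $\nu$ of them and $\alpha=1/\nu$. Each resulting plant (6) is globally Lipschitz and satisfies the hypothesis of Lemma 3. We show that one of them satisfies item 1, and then deduce items 2 and 3 for it.

*Item 1.* Suppose that, for every $\nu$, item 1 fails for $g_\nu$, with a controller $C_\nu$ and an index $j_\nu$.

The pairs $(\zeta,x_c)$ giving $\dot x_c=0$ and $u=0$ when $\xi=0$ form a subspace of dimension at least $h$. By observability, its projection to $\zeta$ is injective. The image therefore contains an $h$-dimensional subspace $\mathcal N_\nu$.

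Along a subsequence, $j_\nu=j$ and $\mathcal N_\nu\to\mathcal N$. Let $\mathcal D$ consist of the rational $G\in\mathcal O$ that are injective on $\mathcal N$; injectivity is an open dense condition. For each $G\in\mathcal D$ and all large $\nu$, Lemma 6 gives a closed-loop equilibrium with $|x|<1$ and Jacobian $M^\nu_G$. Hence
$$s_j(M_G^\nu)\le r_j^\star-\varepsilon<r_j^\star(d)-\varepsilon/2,$$
which contradicts Proposition 1.

*Item 2.* Let (1) hold with $b=1$ and metric $P$. Put $\Sigma(x)=\operatorname{sym}(P^{1/2}J(x)P^{-1/2})$. Let the $2h$ columns of $Q$ be an orthonormal basis of $\ker(B^\top P^{1/2})$. Compression by $Q$ eliminates the feedback term, so Lemma 1 and interlacing give $s_j(Q^\top\Sigma Q)\le r$ on the closed unit ball.

Under the linear feedback $u=-\rho B^\top Px$, the corresponding symmetric part is $\Sigma-\rho P^{1/2}BB^\top P^{1/2}$. As $\rho\to\infty$, its $s_j$ decreases to $s_j(Q^\top\Sigma Q)$, uniformly on the ball by Dini's theorem. Since $s_j(M)\le s_j(\operatorname{sym}M)$ for every real matrix $M$, item 1 yields $r\ge r_j^\star-\varepsilon$.

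*Item 3.* Under $u=-K_1x$, the vector field is a bounded perturbation of the linear closed loop with $g(\zeta)=G_*\zeta$. By (3) and Lemma 2, that linear system has exactly $k-1$ eigenvalues to the right of $\mu_1$. They must be the $k-1$ eigenvalues $\mu_1/2$ of $\Lambda_*$. The linear system is therefore Hurwitz, and large sublevel sets of a quadratic Lyapunov function for it are trapping regions for the nonlinear system. ∎

## VIII. Proofs of nonlinear results

### A. Preliminary results

For a smooth flow with $\mathcal S$ compact and forward invariant, and an invariant probability measure $\mathfrak m$ on $\mathcal S$, let
$$\Lambda(\mathfrak m)=\inf_{t>0}\frac1t\int\log|D\psi^t(x)^{(k)}|\,d\mathfrak m .$$
Schreiber's theorem [12] states that $\lim_{t\to\infty}t^{-1}\max_{\mathcal S}\log|(D\psi^t)^{(k)}|$ equals the supremum of $\Lambda$ over ergodic measures.

The function $\Lambda$ is upper semicontinuous. By the subadditive ergodic theorem, it is the average of its values on ergodic components. So the supremum is attained. By Lemma 1, it suffices to arrange that
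$$\Lambda(\mathfrak m)<r_{\rm nom}\quad\text{for every ergodic }\mathfrak m.\tag{13}$$
On an equilibrium or a periodic orbit, $\Lambda$ is the sum of the $k$ largest real parts of the eigenvalues or Floquet exponents.

Put $F(x)=f(x)-BK_1x$, $A=DF$ and $P_1=W_1^{-1}$, so that
$$P_1A+A^\top P_1\prec2\mu_1P_1\quad\text{on }\mathcal S.\tag{14}$$
Let $E^d(x)$ and $E^s(x)$ be the spectral subspaces of $A(x)$ to the right and left of $\mu_1$. Thus $\dim E^d=k-1$. Let $\Pi(x)$ be the projector onto $E^s$ along $E^d$. Let $\mathcal E$ be the set of zeros of $F$ in $\mathcal S$, a compact subset of the interior.

**Lemma 7.** There are smooth matrix functions $L(x,\tau)$ and $P(x,\tau)=P(x,\tau)^\top$, for $\tau\in[0,1]$, with $L=0$ and $P=P_1$ for $\tau\le1/2$, such that the following hold on $\mathcal E\times[0,1]$ with $A_\tau=(I-BL)A$.

1. $I-BL$ is invertible, and $s_k(A_1)<r_{\rm nom}$.
2. $PA_\tau+A_\tau^\top P\prec2\mu_1P$.
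3. $P$ has the inertia of $P_1$ and is positive definite on $E^s$.

*Proof.* By compactness, (3) for $i=0$ holds with some $\bar\mu\in(0,\mu_0)$ in place of $\mu_0$. Testing it on left eigenvectors shows that every eigenvalue of $A(x)$ with real part at least $\bar\mu$ is controllable.

Consider first the equilibria with two such eigenvalues, which requires $k=3$. They form a closed set and are nondegenerate. So they are finitely many and isolated in $\mathcal E$.

At each of them, the block of eigenvalues to the right of $\mu_0$ has dimension at most two. It is therefore either fully actuated or a controllable single-input pair. In both cases pole placement gives a smooth path of gains $N_\tau$, with $N_0=0$, that moves these eigenvalues horizontally to real part $\mu_0$ and vanishes on the complementary spectral subspace. Near this equilibrium $x^\circ$, set $L=N_\tau A(x^\circ)^{-1}$.

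Near the remaining equilibria, at most one eigenvalue $\lambda(x)$ has real part at least $\bar\mu$. It is real and simple, and its left eigenvector $\ell$ satisfies $\ell B\neq0$. Choose a smooth $\gamma:\mathbb R\to[0,1)$ that vanishes on a neighborhood of $(-\infty,\bar\mu]$ and satisfies $(1-\gamma(\lambda))\lambda\le\mu_0$. Set
$$L=\tau\gamma(\lambda)\frac{B^\top\ell^\top\ell}{|\ell B|^2},$$
and $L=0$ where no such eigenvalue exists. This replaces $\lambda$ by $(1-\tau\gamma)\lambda>0$ and preserves the other eigenvalues. Moreover, $\det(I-BL)=1-\tau\gamma>0$.

In both cases $A_\tau=A$ on $E^s$, and the other $k-1$ eigenvalues stay to the right of $\mu_1$. At $\tau=1$ their real parts are at most $\mu_0$, so item 1 holds.

Reparametrize $\tau$ so that $L=0$ for $\tau\le2/3$, and extend $L$ to $\mathbb R^n$ by a cutoff. By Lemma 2, the inequality in item 2 is solvable pointwise. It is open and convex in $P$, so a partition of unity gives a smooth solution equal to $P_1$ for $\tau\le1/2$. Item 3 follows from Lemma 2. ∎

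For $x,x'\in\mathcal S$, put
$$e=x-x',\qquad\varrho^2=|F(x)|^2+|F(x')|^2+|e|^4,\qquad\tau=\chi_\eta(\varrho).$$

**Lemma 8.** Let $H(x,\tau)$ be a smooth matrix function with $H(x,0)=0$, and let $\hat H(x)=H(x,\chi_\eta(|F(x)|))F(x)$. Then, uniformly on $\mathcal S\times\mathcal S$ as $\eta\to0$,
$$\hat H(x)-\hat H(x')=H(x,\tau)A(x)e+O(\sqrt\eta\,|e|).$$

*Proof.* Write $a=F(x)$, $a'=F(x')$ and $\bar a=\max\{|a|,|a'|\}$. We make four replacements.

- Replace $x'$ by $x$ in the first argument of $H$. This costs $O(\eta|e|)$, since the term vanishes unless $|a'|<\eta$.
- Replace $\chi_\eta(|a'|)$ by $\chi_\eta(\bar a)$. This costs $O(\eta|a'|\log(\bar a/|a'|))=O(\eta|a-a'|)$, and likewise for $a$. We are left with $H(x,\chi_\eta(\bar a))(a-a')$.
- Replace $\chi_\eta(\bar a)$ by $\tau$. If $\bar a\ge|e|^2$, then $\bar a\le\varrho\le\sqrt3\,\bar a$, so the two numbers differ by $O(\eta)$. If $\bar a<|e|^2$, both vanish unless $\bar a<\eta$, and in that case $|a-a'|\le2\sqrt\eta\,|e|$.
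- Replace $a-a'$ by $A(x)e$. If $\tau\ne0$, then $|e|<\sqrt\eta$, so this costs $O(\sqrt\eta\,|e|)$. ∎

### B. Proof of Theorem 3

All corrections below are supported in the interior of $\mathcal S$, so they preserve forward invariance.

*Step 1: correction at equilibria.* Add the input $-\hat L(x)$, extended by zero outside $\mathcal S$, and let $F_1=F-B\hat L$. For small $\eta$, this input is $O(\eta)$ and supported near $\mathcal E$. By Lemma 7, the zeros of $F_1$ in $\mathcal S$ are exactly $\mathcal E$, and $DF_1=A_1$ there. So (13) holds at all equilibria.

Along two trajectories of $F_1$, let $\mathcal Q=e^\top P(x,\tau)e$. We claim that, for small $\eta$ and some $a_1>0$,
$$\dot{\mathcal Q}\le2\mu_1\mathcal Q-a_1|e|^2.\tag{15}$$
Indeed, $|F_1|=O(|F|)$ and $|\dot e|=O(|e|)$, uniformly in $\eta$. Hence $|\dot\varrho|=O(\varrho)$ and $\frac d{dt}P(x,\tau)=O(\eta)$. There are two cases.

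- If $\varrho\ge\eta$, then $P=P_1$. The claim follows from (14), the convexity of $\mathcal S$ and Lemma 8.
- If $\varrho<\eta$, then $x$ is close to $\mathcal E$ and $\dot e=A_\tau(x)e+O(\sqrt\eta\,|e|)$. The claim follows from Lemma 7.

Let $\mathcal A$ be the compact union of the complete orbits of $F_1$ in $\mathcal S$. For two distinct solutions in $\mathcal A$, the function $e^{-2\mu_1t}\mathcal Q(t)$ is strictly decreasing and tends to $0$ as $t\to-\infty$. Therefore
$$\mathcal Q<0,\qquad\liminf_{t\to\infty}e^{-\mu_1t}|x(t)-x'(t)|>0.\tag{16}$$

*Step 2: reduction to dimension $k-1$.* Choose a linear map $\pi_0:\mathbb R^n\to\mathbb R^{k-1}$ with $P_1$ positive definite on its kernel. Choose a smooth $\sigma:[0,1]\to[0,1]$ with $\sigma(0)=0$ and $\sigma=1$ on $[1/2,1]$. Put
$$\pi_\tau(x)=\pi_0(I-\sigma(\tau)\Pi(x)).$$
On $\mathcal E\times[0,1]$, the form $P$ is positive definite on $\ker\pi_\tau$:

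- If $\sigma(\tau)=1$, this kernel is $E^s$, and Lemma 7 applies.
- Otherwise $P=P_1$. Split a nonzero kernel vector as $v^d+v^s\in E^d\oplus E^s$. The function $t\mapsto(v^d+tv^s)^\top P_1(v^d+tv^s)$ is convex, nonpositive at $0$ and positive at $1-\sigma(\tau)$. It is therefore positive at $1$.

Since $A$ is invertible on $E^s$, there is a smooth $R(x)$ with $RA=\Pi$. Put $H=\sigma(\tau)\pi_0R(x)$ and $\pi(x)=\pi_0x-\hat H(x)$. Lemma 8 gives
$$\pi(x)-\pi(x')=\pi_\tau(x)e+O(\sqrt\eta\,|e|).$$
By compactness and $\mathcal Q<0$, the map $\pi$ is bi-Lipschitz on $\mathcal A$ for small $\eta$. Fix such an $\eta$, small enough that $|\hat L|\le\varepsilon/2$.

The field $(D\pi\,F_1)\circ\pi^{-1}$ on $\pi(\mathcal A)$ is Lipschitz, so it extends to a Lipschitz field on $\mathbb R^{k-1}$. The map $\pi$ conjugates the two flows. By Poincaré recurrence and the Poincaré–Bendixson theorem, every ergodic measure of $F_1$ is carried by an equilibrium or, if $k=3$, by a periodic orbit. This proves the theorem for $k=2$.

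*Step 3: only finitely many periodic orbits violate (13).* Let $k=3$, and let $\Gamma$ be a periodic orbit with period $t_\Gamma$ and monodromy matrix $\Psi$. Integrating (15) and letting $x'\to x$ gives
$$\Psi^\top P\Psi\prec e^{2\mu_1t_\Gamma}P$$
for a matrix $P$ of inertia $(2,0,n-2)$. By the discrete-time inertia theorem, exactly two Floquet exponents have real part above $\mu_1$, and the others have real part below $\mu_1$. The two larger real parts are $0$ and some $\lambda$.

Call $\Gamma$ *bad* if it violates (13). Then $\lambda>2\mu_0$, so $\Gamma$ is hyperbolic with one unstable direction. Every sufficiently small closed tube $U$ around it has the following property.

> (∗) There is $\alpha>0$ such that, for every smooth $\tilde F$ with $|\tilde F-F_1|\le\alpha$ on $\mathcal S$, each complete orbit of $\tilde F$ in $\mathcal S$ that is within $\alpha$ of $\Gamma$ at some time lies in $U$ at all earlier times.

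Suppose (∗) fails. Take counterexamples with $\alpha\to0$, and put the time origin at their last entrance into $U$ before the approach to $\Gamma$. A subsequence converges to a complete orbit of $F_1$ in $\mathcal S$ with $x(0)\in\partial U$. This orbit cannot reach $\Gamma$ in finite time, so it stays in $U$ for all $t\ge0$. By the stable manifold theorem with asymptotic phase, its distance to a solution on $\Gamma$ is $o(e^{\mu_1t})$. This contradicts (16).

Now suppose there are infinitely many bad orbits. A sequence of their measures converges to an invariant $\mathfrak m$, and $\Lambda(\mathfrak m)\ge r_{\rm nom}$ by semicontinuity. By ergodic decomposition, the support of $\mathfrak m$ contains a bad orbit $\Gamma$. Infinitely many distinct periodic orbits then pass within $\alpha$ of $\Gamma$, and by (∗) they lie in $U$. This is impossible, because a hyperbolic orbit is the only complete orbit in a small tube around it.

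*Step 4: correction at the bad orbits.* Around each bad $\Gamma$, choose tubular coordinates $(\vartheta,\zeta)\in(\mathbb R/t_\Gamma\mathbb Z)\times\mathbb R^{n-1}$. With an additional input $v$, the dynamics are
$$\dot\vartheta=1+O(|\zeta|+|v|),\qquad\dot\zeta=\mathsf A(\vartheta)\zeta+\mathsf B(\vartheta)v+O(|\zeta|^2+|\zeta||v|).$$
Let $\ell(\vartheta)$ be a nonzero row vector, periodic up to sign, with $\ell'+\ell\mathsf A=\lambda\ell$.

We have $\ell\mathsf B\not\equiv0$. Otherwise the covector $\tilde\ell(t)=e^{-\lambda t}\ell(t)D\zeta$ along $\Gamma$ would satisfy $\tilde\ell B=0$ and $\frac d{dt}\tilde\ell=-\tilde\ell J$. By (3), $e^{2\mu_0t}\tilde\ell W_0\tilde\ell^\top$ would be increasing, contrary to $\lambda>\mu_0$.

Let $N=a_2\mathsf B^\top\ell^\top\ell$, with $a_2$ chosen so that the mean of $a_2|\ell\mathsf B|^2$ is $\lambda-\mu_0$. The periodic matrix $\mathsf A_\tau=\mathsf A-\tau\mathsf BN$ agrees with $\mathsf A$ on the invariant bundle $\ker\ell$. Its remaining exponent is $\lambda-\tau(\lambda-\mu_0)>0$.

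Thus $\mathsf A_\tau$ is hyperbolic for all $\tau\in[0,1]$, and there are periodic symmetric matrices $\mathsf H_\tau(\vartheta)$ with
$$\mathsf H_\tau'+\mathsf H_\tau\mathsf A_\tau+\mathsf A_\tau^\top\mathsf H_\tau\succ0 .$$
A partition of unity makes them smooth in $\tau$. For a new small parameter $\eta'$, set
$$\tau=\chi_{\eta'}(|\zeta|),\qquad v=-\tau N(\vartheta)\zeta .$$
Since $|\dot\zeta|=O(|\zeta|)$, we have $\dot\tau=O(\eta')$. Choose the tubes $U$ small and disjoint, and then choose $\eta'$ small. This gives, for some $a_3>0$,
$$\tfrac d{dt}(\zeta^\top\mathsf H_\tau\zeta)\ge a_3|\zeta|^2\quad\text{on }U.\tag{17}$$
We also take $\eta'$ so small that $|v|\le\varepsilon/2$, and that (∗) applies to the corrected field $F_2$ and to the tubes $\{|\zeta|<\eta'\}$.

Let $\mathfrak m$ be ergodic for $F_2$. If its support avoids these thin tubes, it is an ergodic measure of $F_1$ with the same $\Lambda$. It is not carried by a bad orbit, so (13) holds.

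Otherwise, almost every orbit visits one fixed thin tube at a positive time. By (∗), $\mathfrak m(U)=1$ for the corresponding $U$. Integrating (17) then shows that $\mathfrak m$ is carried by $\Gamma$. The exponents of $\Gamma$ now have real parts $\mu_0$, $0$, and values below $\mu_1$. Hence
$$\Lambda(\mathfrak m)<\mu_0+\mu_1<r_{\rm nom}.$$
This proves (13), with $\kappa=-\hat L+v$. ∎

## IX. Conclusions

Under Assumption 1, the worst-case slack of linear $k$-contractive design, given the two rates and the smallest eigenvalues of $W_0^{-1}W_1$, is exactly $(\theta_k-k+1)(\mu_0-\mu_1)$. A static gain attains it, and LTI controllers of arbitrary order cannot reduce it. For $k\in\{2,3\}$, nonlinear feedback removes it on compact convex trapping regions of the gain $K_1$.

Two questions remain open. Our lower bound uses at least $\max\{k,3\}$ inputs, so the optimal slack for single-input plants may be smaller. Also, Theorem 3 relies on planar dynamics, and we do not know whether it holds for $k\ge4$.
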